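# Turning Head-Cycle-Free LP<sup>MLN</sup> Programs into Markov Logic with at Most One More Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Wang showed that the completion of an LP<sup>MLN</sup> program is a Markov Logic Network (MLN) with the same distribution, provided that the program is tight and has a stable model satisfying all hard rules. We drop the second assumption, weaken the first to head-cycle-freeness, and determine the cost in logical variables. Consider function-free programs with at most $v\ge2$ variables per rule, predicates of arity at most $v$, and recursive predicates of arity at most $k$, where $1\le k\le v$. For each such program we construct one MLN, with auxiliary predicates and at most $v+1$ variables, whose marginal is the distribution of the program on every finite domain where the program is head-cycle-free. If $2k<v$, then $v$ variables suffice. If $2k\ge v$, some nondisjunctive program in the class has no $v$-variable translation, even if the weights may depend on the domain size $n$ and each probability may be off by a factor $2^{o(n)}$. When only the stable models must be preserved, the threshold moves from $k\ge v/2$ to $k\ge v-1$.

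## 1 Introduction

The language LP<sup>MLN</sup> (Lee and Wang 2016) combines stable models with the weights of Markov Logic (Richardson and Domingos 2006). Theorem 3 of Lee and Wang makes MLN solvers applicable to it. The theorem says that a program and its completion have the same distribution if the program is tight and some stable model satisfies all hard rules.

Completion needs both assumptions. Each of the one-rule programs

$$1:\ p\leftarrow p \qquad\text{and}\qquad \alpha:\ \bot\leftarrow\mathit{not}\ p$$

gives $p$ probability $0$, while its completion gives $p$ probability $1/2$. The assumptions therefore exclude the two uses that motivate the language: inductive definitions and inconsistent knowledge bases. Lee and Wang also treat non-tight programs by loop formulas. That translation keeps the second assumption, depends on the domain, and can be exponentially large.

We look for a single MLN that is correct on all finite domains, and we measure it by its number of variables. This number governs the size of the ground network. It also matters for lifted inference, since symmetric weighted model counting is tractable with two variables and can be hard with three (Beame et al. 2015).

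Let $v\ge2$ bound the arities and the number of variables per rule, and let $k\ge1$ bound the arities of recursive predicates. For head-cycle-free programs, and with auxiliary predicates allowed, we obtain the following numbers of variables. Every entry $v+1$ is necessary for some nondisjunctive program in the class.

| What is preserved | $k<v/2$ | $v/2\le k\le v-2$ | $k\ge v-1$ |
|---|---|---|---|
| the distribution | $v$ | $v+1$ | $v+1$ |
| only the stable models | $v$ | $v$ | $v+1$ |

For comparison, ordered completion (Asuncion et al. 2012) uses $3k$ variables in its transitivity axioms, and it preserves stable models but not their probabilities. The middle column shows that, in the presence of recursion, translating LP<sup>MLN</sup> into Markov Logic can cost more than translating answer set programs into classical logic.

Section 2 fixes the definitions. Section 3 gives the translation, Section 4 the matching lower bound, and Section 5 the second row of the table. All proofs are in the appendix.

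## 2 Review: LP<sup>MLN</sup> and Markov Logic

Signatures are finite and have no function constants of positive arity. A *rule* has the form
$$A\leftarrow B\land N,$$
where $A$ is a disjunction of atoms, $B$ is a conjunction of atoms, and $N$ is a quantifier-free formula whose atoms are all in the scope of negation. We also treat $A$ and $B$ as sets. The choice rule $\{p\}^{\rm ch}$ stands for $p\leftarrow\neg\neg p$. A *program* $\Pi$ is a finite set of rules, each with a real weight (*soft*) or the weight $\alpha$ (*hard*).

A *domain* $D$ is a finite nonempty set of object constants that includes those of $\Pi$. We write $n=|D|$. A rule has one ground instance for each substitution of elements of $D$ for its variables. An *interpretation* is a set of ground atoms.

An interpretation $I$ belongs to $\mathrm{SM}[\Pi]$ if it is a minimal model of the *reduct*, which consists of $A\leftarrow B$ for each ground instance such that $I$ satisfies both the instance and $N$. Let $W(I)$ be the exponential of the total weight of the instances satisfied by $I$. For $I\in\mathrm{SM}[\Pi]$,
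$$P_\Pi(I)=\lim_{\alpha\to\infty}\frac{W(I)}{\sum_{J\in \mathrm{SM}[\Pi]}W(J)},$$
and $P_\Pi(I)=0$ otherwise. The *stable models* of $\Pi$ are the interpretations of positive probability. They are the members of $\mathrm{SM}[\Pi]$ that satisfy the most hard instances. Note that $\emptyset\in\mathrm{SM}[\Pi]$.

An *MLN* $\mathbb L$ is a finite set of weighted first-order formulas, possibly with equality and quantifiers. A formula has one instance for each assignment to its free variables. We call the interpretations of an MLN *worlds*. The distribution $P_{\mathbb L}$ is defined by the same limit, with the sum taken over all worlds. The *models* of $\mathbb L$ are the worlds of positive probability, that is, those satisfying the most hard instances. An MLN has *$m$ variables* if all its variables, free or bound, are among $x_1,\dots,x_m$.

An MLN for $\Pi$ may extend the signature of $\Pi$ by auxiliary predicates of any arity. For an interpretation $I$ of $\Pi$, we write $P_{\mathbb L}(I)$ for the total probability of the worlds that restrict to $I$.

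The *dependency graph* on $D$ has an edge from each atom of $A$ to each atom of $B$, for every ground instance. The program is *tight* on $D$ if this graph is acyclic. It is *head-cycle-free* on $D$ if no head contains two distinct atoms from one strongly connected component. Tight programs and nondisjunctive programs are head-cycle-free.

A predicate, and any atom formed with it, is *recursive* if the predicate lies on a cycle of the analogous graph on predicates. For $v\ge2$ and $1\le k\le v$, a *$(v,k)$-program* has at most $v$ variables per rule, predicates of arity at most $v$, and recursive predicates of arity at most $k$.

## 3 Turning LP<sup>MLN</sup> into MLNs

### 3.1 Derivations

Fix a $(v,k)$-program $\Pi$, a domain $D$ and an interpretation $I$. An instance $A\leftarrow B\land N$ *fires for* $h$ if $I\models B\land N$ and $A\cap I=\{h\}$. Let $\Pi[I]$ consist of the corresponding rules $h\leftarrow B$. Let $H$ be obtained from $\Pi[I]$ by keeping the rules with recursive heads and deleting their nonrecursive body atoms.

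We will number atoms by their stage of derivation, following Janhunen (2006). Our encoding of a number takes two variables beyond those of the atom, so atoms with $v$ independent arguments must be left unnumbered. A recursive ground atom is *full* if it has $v$ distinct arguments, none of which is a constant of $\Pi$. The other recursive ground atoms are *ranked*. Let $T$ be the set of ranked atoms in $I$.

For $\mathbf d\in D^v$, an atom or instance is *over* $\mathbf d$ if it mentions only entries of $\mathbf d$ and constants of $\Pi$. Let $\mathrm{Cl}_{\mathbf d}(X)$ be the least set that contains the atoms of $X$ over $\mathbf d$ and is closed under the rules of $H$ that come from instances over $\mathbf d$.

Let $G$ consist of the rules $h\leftarrow X$ such that, for some $\mathbf d$, the set $X\cup\{h\}$ consists of atoms of $T$ over $\mathbf d$, and $h\in\mathrm{Cl}_{\mathbf d}(X)$. Thus one step of $G$ performs a whole derivation inside one tuple.

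**Proposition 1.** *Let $\Pi$ be head-cycle-free on $D$. Then $I\in\mathrm{SM}[\Pi]$ iff the following conditions hold.*

- **(C1)** *Every atom of $I$ is the head of a rule of $\Pi[I]$.*
- **(C2)** *Every full atom $P(\mathbf d)\in I$ belongs to $\mathrm{Cl}_{\mathbf d}(T)$.*
- **(C3)** *There is a function $\ell:T\to\mathbb N$ such that, for every $h\in T$,*
  - *(i) some rule $h\leftarrow X$ of $G$ has $\ell(b)<\ell(h)$ for all $b\in X$;*
  - *(ii) for every rule $h\leftarrow X$ of $G$, either $\ell(h)=0$ or $\ell(h)\le\ell(b)+1$ for some $b\in X$.*

*In this case $\ell$ is unique, and its values are less than $|T|$.*

### 3.2 The Translation

We introduce a binary predicate $\prec$, intended as a linear order on $D$. Its $n+1$ initial segments serve as the digits $0,\dots,n$. Let $s$ be $v$ plus the number of predicates of $\Pi$, so that $(n+1)^s$ exceeds the number of ground atoms.

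For each recursive predicate $P$ and each $i<s$, we introduce predicates $L_i^P$ and $L_i'^P$ with one more argument than $P$. For $h=P(\mathbf t)$ we write $L_i(h,y)$ for $L_i^P(\mathbf t,y)$, and likewise for $L_i'$. The sentence $\Gamma_\Pi$ says the following.

1. The relation $\prec$ is a strict linear order.
2. For $h\in T$, the sets $\{y:L_i(h,y)\}$ and $\{y:L'_i(h,y)\}$ are initial segments. They are the digits, in base $n+1$, of numbers $\ell(h)$ and $\ell'(h)$ with $\ell'(h)=\ell(h)+1$. For all other recursive atoms these sets are empty.
3. Conditions (C1) and (C2) hold, and (C3) holds for this $\ell$.

This sentence must take priority over the hard rules, even when they conflict. If $\Pi$ has $\kappa$ hard rules and $\Gamma$ is a sentence, let $\Pi\oplus\Gamma$ be the MLN consisting of the weighted rules of $\Pi$, read as implications, and $\kappa+1$ syntactic variants of
$$\alpha:\quad \Gamma\land x_1=x_1\land\dots\land x_v=x_v .$$

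**Theorem 1.** *Let $\Pi$ be a $(v,k)$-program. Put $m=v$ if $2k<v$, and $m=v+1$ otherwise. The MLN $\mathbb L=\Pi\oplus\Gamma_\Pi$ can be written with $m$ variables, independently of the domain. On every domain where $\Pi$ is head-cycle-free,*
$$P_{\mathbb L}(I)=P_\Pi(I)\quad\text{for all interpretations } I.$$

If $\Pi$ has no recursive predicates, only (C1) is needed and the auxiliary predicates can be omitted. The translation is then completion with an amplified weight.

**Example 1.** Lee and Wang illustrate the limitations of Markov Logic with the rules
$$
\begin{array}{rl}
1:&\mathit{Inf}(x,y)\leftarrow \mathit{Friend}(x,y)\\
\alpha:&\mathit{Inf}(x,y)\leftarrow \mathit{Inf}(x,z),\mathit{Inf}(z,y).
\end{array}
$$
Together with any facts about *Friend*, they form a nondisjunctive $(3,2)$-program. Theorem 1 gives a four-variable MLN that is correct for every finite population. The fourth variable compares the digits of $\ell(\mathit{Inf}(x,y))$ with those of $\ell(\mathit{Inf}(x,z))$ and $\ell(\mathit{Inf}(z,y))$.

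The remaining assumption is unlikely to be removable, whatever the number of variables.

**Proposition 2.** *Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, there is a disjunctive $(2,1)$-program whose distribution is not the marginal of any single MLN on all domains.*

## 4 When the Extra Variable Is Needed

Let $a=\lceil v/2\rceil$, $\mathbf x=(x_1,\dots,x_a)$ and $\mathbf y=(x_{a+1},\dots,x_v)$. The program $\mathit{Reach}_v$ consists of the hard rules
$$
\begin{array}{ll}
\{E(\mathbf x,\mathbf y)\}^{\rm ch}\qquad& P(\mathbf x)\leftarrow S(\mathbf x)\\
\{S(\mathbf x)\}^{\rm ch}& Q(\mathbf y)\leftarrow P(\mathbf x),E(\mathbf x,\mathbf y)\\
& P(\mathbf x)\leftarrow Q(\mathbf y),E(\mathbf x,\mathbf y).
\end{array}
$$
It is a nondisjunctive $(v,k)$-program whenever $v/2\le k\le v$. It draws a bipartite graph $E$ and a set $S$ of sources uniformly at random, and computes the reachable vertices.

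**Theorem 2.** *Let $v\ge2$ and $\Pi=\mathit{Reach}_v$. Let $\Phi$ be a finite set of $v$-variable formulas over the predicates of $\Pi$ and any auxiliary predicates. There is $c>0$ such that, on every sufficiently large domain, no MLN $\mathbb L$ with formulas from $\Phi$ and arbitrary hard or soft weights satisfies*
$$2^{-cn}P_\Pi(I)\le P_{\mathbb L}(I)\le 2^{cn}P_\Pi(I)\quad\text{for all } I.$$

The proof considers graphs made of dense clusters joined by a spanning tree. A Ramsey argument shows that $v$ variables cannot distinguish many edges inside clusters from many non-edges between clusters. Moving such an edge preserves the weight of a world and creates a cycle of clusters. The resulting world determines which edge was moved, since otherwise the MLN would have a model in which unreachable vertices are marked reachable. A typical cycle is long, so graphs with a cycle collect too much weight.

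## 5 Stable Models versus Probabilities

An MLN $\mathbb L$ *preserves the stable models* of $\Pi$ on $D$ if $P_{\mathbb L}(I)>0$ exactly when $P_\Pi(I)>0$.

**Theorem 3.** *Let $v\ge2$ and $1\le k\le v$.*

*(a) If $k\le v-2$, every $(v,k)$-program has a $v$-variable MLN that preserves its stable models on all domains where the program is head-cycle-free.*

*(b) If $k\ge v-1$, there is a nondisjunctive $(v,k)$-program such that no $v$-variable MLN preserves its stable models on all domains.*

In particular, for $v\ge4$, the stable models of $\mathit{Reach}_v$ can be described with $v$ variables, but the uniform distribution on them cannot.

## 6 Other Related Work

Lee, Talsania and Wang (2017) extend the completion theorem to tight nondisjunctive programs with variables. Ground translations of positive cycles are given by Janhunen (2006), Fierens et al. (2015), and Eiter, Hecher and Kiesel (2021). These are rebuilt for each domain, and on a fixed domain they may be smaller than the grounding of our MLN.

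The closest first-order results are ordered completion (Asuncion et al. 2012) and the theorem of Kolaitis (1990) that every fixpoint query belongs to an implicitly definable pair. Combined with the operation $\oplus$, Kolaitis's theorem already yields some domain-independent MLN. Our contribution is the exact condition for needing an extra variable, the fact that one is enough, and the separation between probabilities and stable models.

Several tools are borrowed. Lemma 1 is essentially due to Ben-Eliyahu and Dechter (1994). Auxiliary linear orders are used in weighted counting by Beame et al. (2015), and in translations into Markov Logic by Gutiérrez-Basulto, Jung and Kuželka (2018). Amplifying weights by dummy variables is also a known device. Lemma 5 adapts the Ramsey argument of Chandra, Furst and Lipton (1983), with averaging in the style of Varnavides (1959). The proof of Theorem 3(b) is a fooling-set argument from communication complexity.

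## 7 Conclusion

Head-cycle-free LP<sup>MLN</sup> programs can be turned into Markov Logic before grounding, whether or not their hard rules are consistent. This takes auxiliary predicates and at most one more variable. Our lower bounds are worst-case statements and use predicates of arity $v$. We leave open whether the extra variable is ever needed when $v\ge3$ and all arities are below $v$.

# Appendix

## A Proof of Proposition 1

We write $\mathrm{lm}$ for the least model of a definite program, and $I^{\rm rec}$ for the set of recursive atoms in $I$.

**Lemma 1.** *If $\Pi$ is head-cycle-free on $D$, then $I\in\mathrm{SM}[\Pi]$ iff $I=\mathrm{lm}(\Pi[I])$.*

*Proof.* The interpretation $I$ satisfies the reduct, and $\mathrm{lm}(\Pi[I])\subseteq I$. Any model $J\subseteq I$ of the reduct is closed under $\Pi[I]$. This proves the "if" direction.

Suppose that $U=I\setminus\mathrm{lm}(\Pi[I])$ is nonempty. Choose a strongly connected component $S$ that meets $U$ and from which no other component meeting $U$ is reachable. We show that $J=I\setminus(S\cap U)$ satisfies the reduct, so that $I$ is not minimal.

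If $J$ violates a rule $A\leftarrow B$ of the reduct, then $B\subseteq J$ and $\emptyset\ne A\cap I\subseteq S\cap U$. Head-cycle-freeness gives $A\cap I=\{h\}$, so $h\leftarrow B$ is in $\Pi[I]$. The choice of $S$ gives $B\cap U\subseteq S$, and hence $B\cap U=\emptyset$. Thus $h\in\mathrm{lm}(\Pi[I])$, a contradiction. ∎

**Proof of Proposition 1.** We reformulate the condition of Lemma 1 in three steps.

*Step 1: $I=\mathrm{lm}(\Pi[I])$ iff (C1) holds and $I^{\rm rec}=\mathrm{lm}(H)$.*

The forward direction is immediate. For the converse, choose for each atom of $I$ a rule of $\Pi[I]$ with that head. For a recursive atom, choose one whose counterpart in $H$ derives it first. A cycle among the chosen rules would consist of recursive atoms, with derivation times in $H$ strictly decreasing along it. So there is no cycle, and the chosen rules derive $I$.

*Step 2: $I^{\rm rec}=\mathrm{lm}(H)$ iff (C2) holds and $T=\mathrm{lm}(G)$.*

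Put $M=\mathrm{lm}(G)$ and $U=\bigcup_{\mathbf d}\mathrm{Cl}_{\mathbf d}(M)$. The rules of $G$ are consequences of $H$, so $U\subseteq\mathrm{lm}(H)$. Every atom is over some $\mathbf d$, and $M$ is closed under $G$, so the ranked atoms of $U$ are exactly those of $M$.

If a full atom is over both $\mathbf d$ and $\mathbf e$, these tuples have the same set of entries, and $\mathrm{Cl}_{\mathbf d}=\mathrm{Cl}_{\mathbf e}$. Consequently every atom of $U$ over $\mathbf d$, ranked or full, lies in $\mathrm{Cl}_{\mathbf d}(M)$. Every instance is over some $\mathbf d$, so $U$ is closed under $H$.

Hence $\mathrm{lm}(H)=U$. Its ranked part is $M$, and it contains a full atom $P(\mathbf d)$ iff $P(\mathbf d)\in\mathrm{Cl}_{\mathbf d}(M)$. The claim follows.

*Step 3: $T=\mathrm{lm}(G)$ iff (C3) holds.*

Let $\mathrm{st}(h)$ be the least height of a derivation of $h$ in $G$, where facts have height $0$. If $T=\mathrm{lm}(G)$, then $\mathrm{st}$ satisfies (i) and (ii) and has values below $|T|$.

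Conversely, let $\ell$ satisfy (i) and (ii). By (i) and induction on $\ell(h)$, every $h\in T$ is derivable and $\mathrm{st}(h)\le\ell(h)$. Applying (ii) to the last rule of a derivation of least height, induction on $\mathrm{st}(h)$ gives $\ell(h)\le\mathrm{st}(h)$. So $\ell=\mathrm{st}$. ∎

## B Proofs of Theorem 1 and Proposition 2

**Lemma 2.** *Suppose that, on $D$, the interpretations that can be expanded to satisfy $\Gamma$ are exactly the members of $\mathrm{SM}[\Pi]$. Then the models of $\Pi\oplus\Gamma$ are the worlds that satisfy $\Gamma$ and restrict to stable models of $\Pi$.*

*Proof.* Since $\emptyset\in\mathrm{SM}[\Pi]$, some world satisfies $\Gamma$. Such a world satisfies at least $(\kappa+1)n^v$ hard instances, whereas any other world satisfies at most $\kappa n^v$. Among the worlds satisfying $\Gamma$, the models are those that satisfy the most hard instances of $\Pi$. ∎

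**Proof of Theorem 1.** By Proposition 1, an interpretation outside $\mathrm{SM}[\Pi]$ has no expansion satisfying $\Gamma_\Pi$. A member of $\mathrm{SM}[\Pi]$ has exactly $n!$ such expansions, one for each order. Each has the same soft weight as its restriction. By Lemma 2, the factor $n!$ cancels in the normalization and $P_{\mathbb L}=P_\Pi$.

It remains to write $\Gamma_\Pi$ with $m$ variables. A *template* is an atom $A$ whose arguments are among $x_1,\dots,x_v$ and the constants of $\Pi$. Its instance at $\mathbf d$ is $A(\mathbf d)$. A template is *ranked* if it is recursive and has at most $v-1$ variables. The ranked atoms over $\mathbf d$ are exactly the atoms $A(\mathbf d)$ for the finitely many ranked templates $A$. These templates have at most $\min(k,v-1)\le m-2$ variables.

*Local properties.* Consider a property of $\mathbf d$ that depends only on the equalities among its entries and the constants of $\Pi$, and on the truth values of the atoms over $\mathbf d$. Listing the cases defines it by a quantifier-free formula that is independent of $D$. This applies to each of the following:

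- the instance of a given rule at $\mathbf d$ fires for $A(\mathbf d)$;
- condition (C2) holds at $\mathbf d$;
- for a given ranked template $A$ and set $\mathcal X$ of ranked templates, their instances at $\mathbf d$ are true and $A(\mathbf d)\in\mathrm{Cl}_{\mathbf d}(\mathcal X(\mathbf d))$.

The last family describes all rules of $G$.

*Reusing variables.* Let $A=P(t_1,\dots,t_r)$ be a template and $\psi(x_1,\dots,x_v)$ an $m$-variable formula. The statement "$P(x_1,\dots,x_r)$ is $A(\mathbf d)$ for some $\mathbf d$ satisfying $\psi$" needs no further variables. Permute the names so that each variable of $A$ is $x_j$, where $j$ is its first position in $A$. Existentially quantify in $\psi$ the variables that do not occur in $A$, and then conjoin $\bigwedge_j x_j=t_j$. This expresses (C1), and it expresses (C3)(i) once comparisons are available.

*Numbers.* The order takes $3\le m$ variables. Emptiness of the unused digits takes $k+1\le m$. For each ranked template, two further variables express that its digits are initial segments. They also express $\ell'=\ell+1$, which says that for some $i$:

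- below position $i$, the digits of $\ell$ are $D$ and those of $\ell'$ are empty;
- at position $i$, the digit of $\ell'$ has exactly one additional element;
- above position $i$, the digits agree.

*Comparisons.* The conditions $\ell(A)=0$, $\ell(A')<\ell(A)$ and $\ell(A)\le\ell'(A')$ are Boolean combinations of formulas such as
$$\exists y\,\bigl(L_i(A,y)\land\neg L_i(A',y)\bigr).$$
Here $y$ may be any variable that occurs in neither template. If $2k<v$, one of $x_1,\dots,x_v$ is available. Otherwise we use $x_{v+1}$. Thus both parts of (C3) are expressible with $m$ variables. ∎

**Proof of Proposition 2.** We use saturation (Eiter and Gottlob 1995). Take the hard rules $\{E(x,y)\}^{\rm ch}$ and $C_1(x)\lor C_2(x)\lor C_3(x)$, together with
$$W\leftarrow E(x,y),C_i(x),C_i(y)\qquad\text{and}\qquad C_i(x)\leftarrow W\qquad(i=1,2,3).$$
On every domain some member of $\mathrm{SM}[\Pi]$ satisfies all rules. For a graph on $D$, the interpretation consisting of its edges, $W$, and all atoms $C_i(d)$ is a stable model iff the graph is not 3-colorable.

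Suppose that a fixed MLN has the right marginal. Take as advice the maximum number of its hard instances that can be satisfied on a domain of size $n$. Non-3-colorability is then verified by guessing an expansion of the above interpretation that attains this number. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

## C Proof of Theorem 2

Write the formulas of $\Phi$ using $\neg$, $\land$ and $\exists$. An *assignment* is a tuple $\theta\in D^v$. A subformula is *thin* if it has fewer than $v$ free variables. In particular, every subformula $\exists x\,\psi$ is thin.

Fix an ordering of $D$. A *cell* is a $v$-element subset of $D$, listed as an increasing tuple $t$. The assignments $t\pi$ obtained by permuting its coordinates *cover* $t$. We define three notions relative to a world $J$.

- The *state* of $t$ lists the truth values of the atoms $R(t_{i_1},\dots,t_{i_r})$ in which all entries of $t$ occur, indexed by $(R,i_1,\dots,i_r)$.
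- The *type* of $t$ lists the truth values of $\psi[t\pi]$, for all thin subformulas $\psi$ and permutations $\pi$.
- The cell $t$ is *critical* if, for some subformula $\exists x\,\psi$ and some $\theta$ covering $t$, the element $\theta(x)$ is the only witness for $\exists x\,\psi[\theta]$. Otherwise $t$ is *idle*.

Let $C$ bound the number of types and the number of subformulas. It depends only on $\Phi$ and $v$. A critical cell is determined by a subformula and the values of $v-1$ variables. Hence a set of $n_0$ elements contains at most $Cn_0^{v-1}$ critical cells.

**Lemma 3.** *Let $Z$ be a set of pairwise disjoint idle cells of $J$. For each $t\in Z$, let $t^*$ be a cell of the same type. Obtain $K$ from $J$ by giving each $t\in Z$ the state that $t^*$ has in $J$. Put $\theta^*=t^*\pi$ if $\theta=t\pi$ with $t\in Z$, and $\theta^*=\theta$ otherwise. Then, for every subformula $\psi$,*
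$$K\models\psi[\theta]\iff J\models\psi[\theta^*].$$
*In particular, thin subformulas keep their truth values and all cells keep their types.*

*Proof.* By the definition of type,
$$J\models\psi[\theta]\iff J\models\psi[\theta^*]\qquad\text{for thin }\psi.\tag{1}$$
We use induction on $\psi$. The atomic case follows from the construction, from (1), and from the fact that $\theta$ and $\theta^*$ satisfy the same equalities. The Boolean cases are immediate. By (1), it remains to show that $\exists x\,\psi[\theta]$ has the same value in $J$ and $K$.

Suppose it holds in $J$, and let $\eta$ be $\theta$ with $x$ set to a witness. If $\eta$ covers some $t\in Z$, then there is another witness, because $t$ is idle. The assignment for that witness contains $v-1\ge1$ elements of $t$ and does not cover $t$. By disjointness it covers no cell of $Z$. So we may assume $\eta^*=\eta$, and the induction hypothesis gives $K\models\psi[\eta]$.

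Conversely, let $K\models\psi[\eta]$, where $\eta$ differs from $\theta$ at most at $x$. Then $J\models\psi[\eta^*]$, so $J\models\exists x\,\psi[\eta^*]$. By (1), $J\models\exists x\,\psi[\eta]$, which is the required statement. ∎

**Lemma 4.** *Let $J$ be a model of an MLN with formulas from $\Phi$.*

*(a) If $t$ and $t'$ are idle cells of the same type, copying the state of $t$ to $t'$ yields a model.*

*(b) If pairwise disjoint idle cells are arranged in pairs of equal type, exchanging the states within every pair yields a model of the same probability.*

*Proof.* Consider the formulas with $v$ free variables, and let $h(t)$ count their hard instances that are true in $J$ at assignments covering $t$. By Lemma 3, copying $t$ to $t'$ changes the number of satisfied hard instances by $h(t)-h(t')$. Copying in the other direction changes it by the opposite amount. Neither change is positive, since $J$ is a model. So both are zero, which proves (a).

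In (b), the map $\theta\mapsto\theta^*$ is a permutation of $D^v$. So every formula keeps its number of true instances. ∎

Let $q$ be a prime and $\nu$ a positive integer. A *block* consists of disjoint sets $D_1<\dots<D_v$ of elements of $D$, colored by $\mathbb Z_q$ so that each $D_i$ has $\nu$ elements of each color. The members of $\Omega=D_1\times\dots\times D_v$ are cells. Let $\Delta\subseteq\Omega$ consist of those whose colors sum to $0$.

**Lemma 5.** *There are $\varepsilon>0$ and $g$, depending only on $v$ and $C$, with the following property. If $q>g$, then in every world and every block, some type is shared by at least $\varepsilon|\Delta|$ cells of $\Delta$ and at least $\varepsilon|\Omega\setminus\Delta|$ cells of $\Omega\setminus\Delta$.*

*Proof.* Each entry in the type of a cell is independent of at least one coordinate. Hence:

> $(*)$ If cells $t^1,\dots,t^v$ have the same type, and each $t^i$ differs from the cell $t$ only in coordinate $i$, then $t$ has that type too.

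Let $\mathbf u_i$ denote the unit vectors. By Gallai's theorem (see Graham, Rothschild and Spencer 1990), there is $g$ such that every $C$-coloring of $\{0,\dots,g-1\}^{v-1}$ has a monochromatic set
$$\{z,\ z+r\mathbf u_1,\ \dots,\ z+r\mathbf u_{v-1}\}\qquad\text{with }1\le r<g.$$
Put $\varepsilon=1/(4Cg^v)$.

Choose the following independently and uniformly: a vector $o\in\mathbb Z_q^v$ with sum $0$, a nonzero $\lambda\in\mathbb Z_q$, and a representative of each color in each $D_i$. The representatives turn any vector in $\mathbb Z_q^v$ into a cell. Define
$$\gamma(z)=o+\lambda\Bigl(z_1,\dots,z_{v-1},-\sum_i z_i\Bigr),\qquad \delta(z,r)=\gamma(z)-\lambda r\mathbf u_v .$$
For fixed $(z,r)$, the cell of $\gamma(z)$ is uniform in $\Delta$. The cell of $\delta(z,r)$ is uniform in $\Omega\setminus\Delta$, because $\lambda r$ is a uniform nonzero residue.

Call a type *rare* in a set of cells if less than an $\varepsilon$ fraction of the set has it. There are at most $g^v$ pairs $(z,r)$, and $2C\varepsilon g^v<1$. So for some outcome of the choices, no $\gamma(z)$ has a type that is rare in $\Delta$, and no $\delta(z,r)$ has a type that is rare in $\Omega\setminus\Delta$.

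For this outcome, color each $z$ by the type of $\gamma(z)$, and take $(z,r)$ from Gallai's theorem. We have
$$\delta(z,r)+\lambda r\mathbf u_i=\gamma(z+r\mathbf u_i)\quad(i<v),\qquad \delta(z,r)+\lambda r\mathbf u_v=\gamma(z).$$
By $(*)$, $\delta(z,r)$ and $\gamma(z)$ have the same type. This type is rare in neither set. ∎

**Proof of Theorem 2.**

*Trees and cycles.* In a block, put $X=D_1\times\dots\times D_a$ and $Y=D_{a+1}\times\dots\times D_v$, and regard the cells of $\Omega$ as edges between $X$ and $Y$. Color a vertex of $X$ by the sum of the colors of its entries, and a vertex of $Y$ by the negative of that sum. Then $\Delta$ is a union of $q$ complete bipartite graphs, one for each color. Every unordered pair of distinct colors is joined by $w=2|\Omega|/q^2$ cells.

A subset of $\Omega\setminus\Delta$ induces a multigraph on $\mathbb Z_q$. Consider the subsets whose cells are pairwise disjoint and whose multigraph is connected. Let $\mathcal T$ be the family of those with $q-1$ cells, and $\mathcal U$ the family of those with $q$ cells.

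There are $q^{q-2}$ trees on $\mathbb Z_q$. Choose a cell for each edge of a tree, independently and uniformly. Each chosen cell contains a given element with probability at most $1/\nu$, so the cells are pairwise disjoint with probability at least $1-vq^2/\nu$. Thus for $\nu\ge2vq^2$,
$$|\mathcal T|\ge\tfrac12q^{q-2}w^{q-1}.$$

Every connected multigraph with $q$ vertices and $q$ edges can be oriented as the graph of a function. There are $q!/((q-j)!\,j)$ directed cycles of length $j$, and $jq^{q-j-1}$ forests rooted at $j$ given vertices. So the number of such multigraphs is at most
$$\sum_{j=1}^q\frac{q!}{(q-j)!}\,q^{q-j-1}\le q^{q-1}\sum_{j\ge1}e^{-j(j-1)/(2q)}=O(q^{q-1/2}).$$
Each accounts for at most $w^q$ members of $\mathcal U$. Hence $|\mathcal U|/(|\Omega||\mathcal T|)=O(q^{-1/2})$. Fix a prime $q>g$ so large that, for all $\nu\ge2vq^2$,
$$32\,|\mathcal U|<\varepsilon^2|\Omega|\,|\mathcal T|.\tag{2}$$

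*Many exchangeable pairs.* Given a world and $F\in\mathcal T$, call $(d,e)\in\Delta\times(\Omega\setminus\Delta)$ *admissible* if $d$ and $e$ are idle, have the same type, and are disjoint from each other and from the cells of $F$.

For fixed $q$, the sets $\Delta$ and $\Omega$ have size $\Theta(\nu^v)$. Only $O(\nu^{v-1})$ cells of the block are critical, meet a cell of $F$, or meet a given $d$. Also $|\Omega\setminus\Delta|\ge|\Omega|/2$. By Lemma 5 we can therefore fix $\nu\ge2vq^2$, independently of the domain and the world, so that there are always at least $\varepsilon^2|\Delta||\Omega|/8$ admissible pairs.

*The interpretations.* Put $n_0=vq\nu$ and $c=1/(2n_0)$. A domain of size $n\ge n_0$ contains $b=\lfloor n/n_0\rfloor\ge cn$ disjoint blocks. We use the same notation in each block.

For edge sets $E_1,\dots,E_b$ in these blocks, define $I(E_1,\dots,E_b)$ as follows. The relation $E$ is their union, $S$ contains one fixed vertex from each $X$, and $P$ and $Q$ are the unions of the sets $X$ and $Y$, respectively. This is a stable model iff each graph $(X\cup Y,E_j)$ is connected. All stable models have the same probability $\beta>0$.

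Suppose, for a contradiction, that an MLN $\mathbb L$ with formulas from $\Phi$ satisfies
$$2^{-b}P_\Pi(I)\le P_{\mathbb L}(I)\le2^bP_\Pi(I)\quad\text{for all }I.\tag{3}$$

A *move* consists of a model $J$ of $\mathbb L$ that restricts to $I(\Delta\cup F_1,\dots,\Delta\cup F_b)$ with all $F_j\in\mathcal T$, together with an admissible pair $(d_j,e_j)$ in each block. Its *outcome* $K$ is obtained by exchanging the states of $d_j$ and $e_j$ for all $j$. By Lemma 4(b), $P_{\mathbb L}(K)=P_{\mathbb L}(J)$.

The only predicate of $\Pi$ with arity $v$ is $E$. So the restriction of $K$ is again of the form $I(E_1,\dots,E_b)$, with
$$E_j=(\Delta\setminus\{d_j\})\cup U_j,\qquad U_j=F_j\cup\{e_j\}\in\mathcal U.\tag{4}$$

*Distinct moves have distinct outcomes.* Suppose that two distinct moves, with models $J$ and $J'$, have outcome $K$. By (4), they have the same $d_j$ and $U_j$. If they also had the same cells $e_j$, undoing the exchanges would give $J=J'$. So in some block $j$, the first move uses $e\in U_j$ and the second uses a different $e'\in U_j$.

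By Lemma 3, thin subformulas have the same truth values in $J$, $K$ and $J'$. In particular, $e$ and $e'$ have the same type in $J$, namely that of $d_j$.

We claim that $e'$ is idle in $J$. Let $\theta$ cover $e'$, and let $\theta(x)$ be a witness for $\exists x\,\psi[\theta]$ in $J$. This thin formula also holds in $J'$, where $e'$ is idle. So in $J'$ it has a witness other than $\theta(x)$. The corresponding assignment $\eta$ contains $v-1$ elements of $e'$ and does not cover $e'$. The cells in $\bigcup_i(U_i\cup\{d_i\})$ are pairwise disjoint, so $\eta$ covers none of them. By Lemma 3, $\psi[\eta]$ holds in $K$ and hence in $J$. This gives a second witness in $J$ and proves the claim.

By Lemma 4(a), copying the state of $e$ to $e'$ in $J$ yields a model. Its edge set in block $j$ is $\Delta\cup(F_j\setminus\{e'\})$, which is disconnected. Its restriction therefore has $P_{\mathbb L}>0$ and $P_\Pi=0$, contrary to (3).

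*Counting.* Sum $P_{\mathbb L}(J)$ over all moves. By (3), the sum is at least
$$\bigl(\varepsilon^2|\Delta||\Omega|/8\bigr)^b\,|\mathcal T|^b\,2^{-b}\beta .$$
It equals the total probability of the outcomes, which by (3) and (4) is at most
$$\bigl(|\Delta||\mathcal U|\bigr)^b\,2^b\beta .$$
Taking $b$-th roots gives $\varepsilon^2|\Omega||\mathcal T|\le32|\mathcal U|$, contradicting (2). None of the constants depends on the weights. ∎

## D Proof of Theorem 3

We use the following result.

**Theorem 4** (Burckel, Gioan and Thomé 2014, Theorem 13). *For each $k\ge1$ there are indices $j_1,\dots,j_{4k-3}\in\{1,\dots,k\}$ such that, for every finite set $D$, every map $D^k\to D^k$ is a composition $\gamma_1\circ\dots\circ\gamma_{4k-3}$ in which $\gamma_i$ changes only coordinate $j_i$.*

**Proof of Theorem 3(a).** By Lemma 1 and Step 1 of Appendix A, $I\in\mathrm{SM}[\Pi]$ iff (C1) holds and the atoms of $I^{\rm rec}$ can be given levels $\ell$ so that each is the head of a rule of $H$ whose body atoms have smaller levels. By Lemma 2, it suffices to express this condition with $v$ variables and auxiliary predicates. The expansion need not be unique.

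We store levels in the predicates $L_i$ as before, and we store functions $D^k\to D$ by their graphs. The axioms for the order, the digits and the functions take at most $k+2\le v$ variables.

For each rule and each recursive atom $A$ in its head, rename the variables so that those of $A$ are among $\mathbf x=(x_1,\dots,x_k)$. Introduce a $k$-ary predicate $U$ and functions $f_{k+1},\dots,f_v:D^k\to D$. Put $f(\mathbf d)=(\mathbf d,f_{k+1}(\mathbf d),\dots,f_v(\mathbf d))$. Besides (C1), we require the following.

1. Every atom of $I^{\rm rec}$ is $A(\mathbf d)$ for one of these rules and head atoms and some $\mathbf d$ in the corresponding $U$.
2. For $\mathbf d\in U$, the instance of the rule at $f(\mathbf d)$ fires for $A(\mathbf d)$.
3. For $\mathbf d\in U$ and each recursive atom $A'$ in the positive body, $\ell(A'(f(\mathbf d)))<\ell(A(\mathbf d))$.

The first two requirements take $v$ variables, as in Appendix B. For the third, $A'$ has at most $k$ variables. So $A'(f(\mathbf d))=A''(g(\mathbf d))$, where $A''$ is a renaming of $A'$ with variables in $\mathbf x$, and each component of $g:D^k\to D^k$ is a component of $f$.

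Introduce functions $u_1,\dots,u_{4k-3}:D^k\to D$. Let $\gamma_i$ replace coordinate $j_i$ of $\mathbf d$ by $u_i(\mathbf d)$, and let $\gamma=\gamma_1\circ\dots\circ\gamma_{4k-3}$. For an atomic formula $R_0(\mathbf x,y)$, define auxiliary predicates by
$$R_i(\mathbf x,y)\leftrightarrow\exists z\,\bigl(u_i(\mathbf x)=z\land R_{i-1}(\mathbf x[j_i/z],y)\bigr),$$
where $\mathbf x[j_i/z]$ has $z$ in position $j_i$. These definitions take $k+2$ variables, and $R_{4k-3}(\mathbf d,y)$ is equivalent to $R_0(\gamma(\mathbf d),y)$.

Applying this construction to the formulas $y=x_j$ lets us require $\gamma=g$. By Theorem 4, that requirement can always be met. Applying it to the digit formulas of $A''$ gives the digits of $\ell(A''(g(\mathbf d)))$ as predicates of $\mathbf d$ and $y$. The comparison in the third requirement then takes $k+1$ variables. ∎

**Proof of Theorem 3(b).** Let $\mathbf z$ be a list of $v-2$ variables. Consider the $(v,v-1)$-program with hard choice rules for $E(\mathbf z,x,y)$, $F(\mathbf z,x,y)$ and $S(\mathbf z,x)$, and the hard rules
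$$
\begin{array}{ll}
P(\mathbf z,x)\leftarrow S(\mathbf z,x)& Q(\mathbf z,y)\leftarrow P(\mathbf z,x),E(\mathbf z,x,y)\\
P(\mathbf z,x)\leftarrow Q(\mathbf z,x),R(\mathbf z,x)\qquad& R(\mathbf z,y)\leftarrow P(\mathbf z,x),F(\mathbf z,x,y).
\end{array}
$$

Let $D$ be the disjoint union of $X=\{0,\dots,\nu\}$, $Y=\{a_1,\dots,a_\nu\}$, $Y'=\{b_1,\dots,b_\nu\}$, and sets $Z_1,\dots,Z_{v-2}$ of size $\nu$. A *schedule* assigns to each $\mathbf z\in\prod_iZ_i$ a permutation of $X$ that fixes $0$. There are $(\nu!)^{\nu^{v-2}}$ schedules.

For schedules $\pi$ and $\pi'$, let $I(\pi,\pi')$ consist of the following atoms for each such $\mathbf z$, which we omit from the notation:

- $S(0)$;
- $E(\pi(i-1),a_i)$, $F(\pi(i-1),a_i)$ and $E(a_i,\pi(i))$, for $1\le i\le\nu$;
- $E(\pi'(i-1),b_i)$, $F(\pi'(i-1),b_i)$ and $F(b_i,\pi'(i))$, for $1\le i\le\nu$;
- $P(u)$ for all $u\in X\cup Y\cup Y'$, and $Q(u)$ and $R(u)$ for all these $u$ except $0$.

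If $\pi=\pi'$, all these atoms are derived in order, so $I(\pi,\pi)$ is a stable model. If the permutations for some $\mathbf z$ first differ at position $i$, the derivation for $\mathbf z$ stops after $Q(\pi(i))$ and $R(\pi'(i))$. Then $I(\pi,\pi')$ is not a stable model.

Suppose that a $v$-variable MLN, written with $\neg$, $\land$ and $\exists$, preserves the stable models on all domains. Call an assignment *left* if it is injective and takes a value in $Y$, and *right* otherwise. The *summary* of a world records:

- the truth values of all atoms with fewer than $v$ distinct arguments;
- for each subformula $\exists x\,\psi$ and all values of the other $v-1$ variables, whether some witness gives a left assignment, and whether some witness gives a right assignment.

There are $2^{O(\nu^{v-1})}$ summaries. So for large $\nu$ there are schedules $\pi\ne\pi'$ and models $J$ and $J'$ with the same summary that restrict to $I(\pi,\pi)$ and $I(\pi',\pi')$.

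Let $K$ agree with $J$ on the atoms that have exactly $v$ distinct arguments, at least one of them in $Y$. Let $K$ agree with $J'$ on all other atoms. Then $K$ restricts to $I(\pi,\pi')$.

By induction, each subformula has the same truth value in $K$ as in $J$ at left assignments, and the same as in $J'$ at right assignments. The atomic case uses the first part of the summary. An existential formula holds in $K$ iff it has a left witness in $J$ or a right witness in $J'$. By the second part of the summary, this is equivalent to its truth in $J$, and also to its truth in $J'$.

Define $K'$ in the same way with $J$ and $J'$ interchanged. Then $K$ and $K'$ together satisfy as many hard instances as $J$ and $J'$ together. Since $J$ and $J'$ attain the maximum, so does $K$. Thus $K$ is a model whose restriction is not a stable model, a contradiction. ∎
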